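# Timing Model Collapse in Linear Reflow: A Sharp Cutoff and an Exact Law

Claude

*Autonomous unpublished manuscript*

When a generative model degrades under retraining on its own outputs, the practical question is how many rounds it survives. For a linear denoising autoencoder (DAE), Zhu et al. (CPAL 2026) proved a geometric upper bound on the operator norm of the learned map, assuming small sampling noise. We determine the collapse time itself. The operator norm stays close to one until an explicit round, which depends on the whole spectrum of the data, and then falls to zero. The result is two-sided and non-asymptotic, its constants do not depend on the dimension, and both terms of its error window are necessary. In fixed dimension we also identify the limit law of the entire trajectory. The rescaled sum of all learned maps converges to an inverse Wishart matrix, whose eigenvectors are the directions the model forgets and whose eigenvalues are the times at which it forgets them.

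## 1. Introduction

Repeated training on synthetic data can destroy the quality and diversity of a generative model, a failure known as *model collapse* [2, 3]. The issue arises directly in Reflow [11], which retrains a flow model on its own samples in order to speed up sampling.

Theoretical work has followed three lines. One asks when real data prevent collapse [4–6]. A second describes the accumulated error or the limiting distribution [7, 8]. A third measures the speed of collapse for simple estimators [9], a question whose importance is stressed in [10].

Zhu et al. [1] proposed a recursively trained linear DAE as a tractable model of Reflow. Let $X$ be the matrix of $n$ training samples, let $\sigma$ and $\hat\sigma$ be the training and sampling noise levels, and put $s=\|X\|^2/\sigma^2$. Their main result, Theorem 3.2, assumes that $\hat\sigma/\sigma$ is below an unspecified constant. It shows that, with probability at least $1-2je^{-n}$, the map $\Phi_j$ learned in round $j$ satisfies

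$$\|\Phi_j\|^2\le s\Big(\frac{s}{1+s}\Big)^{j-1}.\tag{1}$$

Since $\|\Phi_j\|<1$ always, this gives no information during the first $s\log s$ rounds, and there is no accompanying lower bound. Two questions remain:

*In which round does the model collapse?*
*Which directions does it lose along the way, and when?*

The difficulty is that the eigenvalues of the data do not evolve separately. Sampling noise makes them repel each other, while lost directions stop receiving noise. When the rank is comparable to $n$, this interaction changes the collapse time at leading order. We handle it by finding a function of the whole spectrum that decreases by almost exactly one per round.

**Contributions.**

- **Sharp cutoff.** For $\hat\sigma/\sigma$ bounded by any constant below $\sqrt2$, collapse occurs at an explicit round $\Psi$, up to an error $O(\log(2+\Psi)+\Psi/\sqrt n)$ (Theorem 3.3).
- **Exact law.** In fixed dimension, as $s\to\infty$, the lifetimes of all directions and the directions themselves are described by one inverse Wishart matrix (Theorem 3.6). The noise need not be Gaussian.
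- **Optimal constants.** For large $n$ and $s$, the collapse time lies asymptotically between $\|X\|^2/(2\sigma^2-\hat\sigma^2)$ and $\|X\|^2/(\sqrt2\sigma-\hat\sigma)^2$, and both ends are attained. For the data model of [1] we obtain a closed form (Section 4).

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order. For symmetric $A$, $\mathbf 1\{A>t\}$ is the projection onto the eigenvectors with eigenvalue above $t$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

### 2.1. Linear Denoising Autoencoders

For a two-layer linear DAE with end-to-end map $\Phi=W_2W_1$, averaging the loss over the training noise gives a ridge objective $\|\Phi X-X\|_F^2+\kappa\|\Phi\|_F^2$ [1, 12]. We assume that the hidden width is at least $\operatorname{rank}X$. The minimizer is then the one used in [1],

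$$\Phi=XX^\top(XX^\top+\kappa I)^{-1}.$$

The proof of (1) takes $\kappa=\sigma^2$, while the objective as displayed in [1] gives $\kappa=n\sigma^2$. We leave $\kappa$ free, which covers both readings. Whenever we use the symbol $\sigma$, we follow the first.

### 2.2. Probabilistic Tools

We use the following standard facts.

- **(F1)** If $f$ is $L$-Lipschitz, $g$ is standard Gaussian and $\zeta=f(g)-\mathbb Ef(g)$, then $\mathbb Ee^{\theta\zeta}\le e^{L^2\theta^2/2}$ for all $\theta$. Consequently $\mathbb Ee^{\theta(\zeta^2-\mathbb E\zeta^2)}\le e^{CL^4\theta^2}$ for $|\theta|\le c/L^2$, with universal $C,c$ [13, 14].
- **(F2)** A standard Gaussian $d\times n$ matrix satisfies $\mathbb P(\|G\|>\sqrt d+\sqrt n+t)\le e^{-t^2/2}$ [13, 14].
- **(F3)** A nonnegative supermartingale with deterministic $M_1$ satisfies $\mathbb P(\sup_jM_j>e^uM_1)\le e^{-u}$ (Ville's inequality).
- **(F4)** For $a>0$, the Wishart law $\mathcal W_d(a+d+1)$ has density proportional to $(\det\mathsf W)^{a/2}e^{-\operatorname{tr}\mathsf W/2}$ on positive definite matrices. It is invariant under orthogonal conjugation, and $\mathbb E\mathsf W^{-1}=I/a$ [15].
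- **(F5)** Let $G$ be standard Gaussian of size $r\times n$, with $r/n\to\gamma\in(0,1]$, and let $S=GG^\top$. Then $\|S\|/n\to(1+\sqrt\gamma)^2$. For $z>(1+\sqrt\gamma)^2$, the quantity $n^{-1}\operatorname{tr}[S(nzI-S)^{-1}]$ converges to the root $\mu\in(0,\sqrt\gamma)$ of $z\mu=(1+\mu)(\gamma+\mu)$. Both limits hold in probability [16].

## 3. Theoretical Analysis of the Collapse Time

### 3.1. Problem Setup: Linear DAE Reflow

**Definition 3.1** (Self-consuming Reflow [1])**.** Fix a nonzero $X\in\mathbb R^{d\times n}$ and $\kappa,\tau>0$. Starting from $X_1=X$, set

$$S_j=X_jX_j^\top,\qquad \Phi_j=S_j(S_j+\kappa I)^{-1},\qquad X_{j+1}=\Phi_j(X_j+\tau G_j),$$

where the $G_j$ are independent standard Gaussian matrices. The $k$-th *lifetime* is $T_k=\min\{j:\lambda_k(\Phi_j)\le1/2\}$. The *collapse time* is $T=T_1$.

No distribution is assumed for $X$; random data are handled by conditioning. The relevant parameters are

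$$s=\frac{\|X\|^2}{\kappa},\qquad \rho=\frac{n\tau^2}{\kappa},\qquad b=2-\rho,\qquad a=\frac{2\kappa}{\tau^2}-n=\frac{nb}{\rho}.$$

In [1] the sampling variance is $\tau^2=\hat\sigma^2/n$, so $\rho=\hat\sigma^2/\sigma^2$. We assume $\rho<2$, or equivalently $a>0$.

### 3.2. A Sharp Cutoff under Self-consuming Reflow

**Definition 3.2** (Predicted collapse time)**.** For a nonzero $S\succeq0$, let

$$\Psi(S)=\frac1{\tau^2}\,\min_z\ \frac{z}{a-\operatorname{tr}[S(zI-S)^{-1}]},\tag{2}$$

where $z>\|S\|$ ranges over the values that make the denominator positive.

**Theorem 3.3** (Cutoff for linear DAE Reflow)**.** *For every $\rho_0<2$ there are constants $C,c>0$, depending only on $\rho_0$, with the following property. Suppose $\rho\le\rho_0$ and $1\le u\le ca$. Put*

$$\Psi=\Psi(XX^\top),\qquad w=C\Big(\log(2+\Psi)+\Psi\sqrt{u/a}\Big).$$

*Then, with probability at least $1-Ce^{-u}$,*

$$\|\Phi_j\|\ge1-\frac1{2+c(\Psi-j)}\qquad\text{for all }1\le j\le\Psi-w,\tag{3}$$

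$$\|\Phi_j\|\le2^{-2^{\,j-\Psi-w}}\qquad\text{for all }j\ge\Psi+w.\tag{4}$$

*In particular, $|T-\Psi|\le w+1$.*

**Remark 3.4** (Comparison with the geometric bound)**.** Lemma B.4 gives $\Psi\le Cs$. For large $s$, collapse is therefore complete before (1) becomes informative. The choice $u=ca$ gives one event for all rounds, with failure probability at most $Ce^{-cnb/\rho}$. This is below $e^{-n}$ when $\rho$ is small. The fast decay in (4) is elementary once the data are small; the substance of the theorem is that (3) and (4) meet at the same round.

**Remark 3.5** (Sharpness)**.**

1. *The logarithm is necessary.* Let $\tau\to0$ with everything else fixed. Then $\Psi\to s/2$, and $\|S_j\|/\kappa$ follows the map $x\mapsto x^3/(1+x)^2=x-2+3/x+O(x^{-2})$. Each step lowers $x/2+\frac34\log x$ by $1+O(x^{-2})$, so $T=s/2+\frac34\log s+O(1)$ for large $s$.
2. *The term $\Psi/\sqrt a$ is necessary.* For rank-one data, Theorem 3.6 shows that $\tau^2T$ converges in law to $\|X\|^2/\chi^2_{a+2}$. For large $a$, its relative fluctuations have order $a^{-1/2}$.
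3. *No bound $T=O(s)$ holds uniformly in $n$ when $\rho\ge2$.* Take rank-one data and let $n\to\infty$. By the law of large numbers, over any fixed number of rounds $\|S_j\|/\kappa$ follows $x\mapsto x^2(x+\rho)/(1+x)^2\ge x-1/x$. Collapse then needs at least order $s^2$ rounds.

### 3.3. The Exact Law of the Trajectory

When $a$ stays bounded, the collapse time remains random at leading order. We describe it, together with the rest of the trajectory, through the *lifetime matrix*

$$A=\tau^2\sum_{j\ge1}\Phi_j.$$

**Theorem 3.6** (Inverse Wishart law of collapse)**.** *Fix $X$ and $\rho\in(0,2)$, and write $S=XX^\top$. Let $\kappa\to0$ with $\tau^2=\rho\kappa/n$, so that $a$ is fixed. The entries of the $G_j$ may be i.i.d. from any fixed law with mean zero and variance one. Then $A$ is almost surely finite, and:*

1. *$A$ converges in distribution to $S^{1/2}\mathsf W^{-1}S^{1/2}$, where $\mathsf W\sim\mathcal W_d(a+d+1)$;*
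2. $\displaystyle\mathbb E\int_0^\infty\big\|\Phi_{\lceil t/\tau^2\rceil}-\mathbf 1\{A>t\}\big\|_F^2\,dt=O(\sqrt\kappa)$;
3. *$\mathbb E\,|\tau^2T_k-\lambda_k(A)|=O(\sqrt\kappa)$ for every $k$.*

*Hence $\tau^2(T_1,\dots,T_d)$ converges in distribution to the ordered eigenvalues of $S^{1/2}\mathsf W^{-1}S^{1/2}$.*

In this limit the DAE is an orthogonal projection whose range shrinks one dimension at a time. At each nonzero eigenvalue of $A$, it discards the corresponding eigenvector.

## 4. Explicit Collapse Times

We now evaluate (2) to answer two research questions. The proofs are in Appendix B.5.

- **RQ1:** What is the best estimate of $T$ that uses only $\|X\|$, as (1) does?
- **RQ2:** What is $T$ for the Gaussian subspace data of [1]?

### 4.1. RQ1: Optimal bounds in terms of the operator norm

**Corollary 4.1.** *Fix $\rho\in(0,2)$, and let $n\to\infty$ and $s\to\infty$ at arbitrary relative rates. With probability tending to one,*

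$$\frac{1-o(1)}{2-\rho}\le\frac Ts\le\frac{1+o(1)}{(\sqrt2-\sqrt\rho)^2}.$$

*If $X$ has rank $r$, its nonzero singular values are equal, and $r/n\to\gamma\in[0,1]$, then in probability*

$$\frac Ts\to\frac1{\big(\sqrt{b+\rho\gamma}-\sqrt{\rho\gamma}\big)^2}.$$

*The two bounds are attained at $\gamma=0$ and $\gamma=1$.*

**Takeaway.** The operator norm does not determine the collapse time. When $\hat\sigma=\sigma$, two datasets with the same norm can have collapse times that differ by the factor $3+2\sqrt2$. This factor diverges as $\rho\to2$.

### 4.2. RQ2: Gaussian data on a subspace

**Corollary 4.2.** *Let the columns of $X$ be independent standard Gaussian vectors in an $r$-dimensional subspace. Fix $\rho\in(0,2)$, and let $n\to\infty$ with $r/n\to\gamma\in(0,1]$ and $n/\kappa\to\infty$. Then, in probability,*

$$\frac{\kappa T}{n}\to\left(\frac{\sqrt{2-\rho+\rho\gamma}+\sqrt{2\gamma}}{2-\rho}\right)^2.$$

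**Takeaway.** For $r=n$ and fixed $\hat\sigma=\sigma$, the model survives $(8+o(1))n/\sigma^2$ rounds. This is twice as long as rank-one data with the same norm would survive.

## 5. Conclusion

Collapse in linear DAE Reflow is abrupt, and its timing can be computed from the data. In high dimension it occurs at round $\Psi$, within a window whose two terms are both necessary. In fixed dimension one inverse Wishart matrix governs the whole limiting trajectory.

These results concern the linear model with purely synthetic retraining and $\rho<2$. We make no claim about nonlinear rectified flows. Natural next questions are the fluctuation law of $T$ when the rank grows with $n$, and the effect of a small amount of real data on the lifetimes.

## A. Related Work

### A.1. Rates of Model Collapse

The recursion studied here is due to Zhu et al. [1], and (1) is the best published bound for it that we know. Suresh et al. [9] bound collapse rates for recursive likelihood-based estimation of discrete and one-dimensional Gaussian models. Khelifa et al. [8] prove geometric convergence of recursively trained diffusion models to a smoothed limit. Mobahi et al. [17] show that repeated regularized self-distillation suppresses basis functions progressively. Their eigenbasis is fixed, whereas ours is moved by the sampling noise.

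### A.2. Bessel and Wishart Processes

A squared Bessel process of dimension $-a$ started at $x$ hits zero at a time distributed as $x/\chi^2_{a+2}$; see [18]. This classical fact is the continuous counterpart of the rank-one case of Theorem 3.6. Bru [19] introduced Wishart processes, and Donati-Martin et al. [20] computed the law of the first time such a process becomes singular. Theorem 3.6 follows the DAE through all of its successive losses of rank.

Rider and Valkó [21] obtained an inverse Wishart law for an integral of Brownian motion on the general linear group. We borrow their strategy of a Feynman–Kac argument with Herz's matrix $K$-Bessel function [22], although our process and functional are different. Matrix-valued Bessel equations such as (17) are classical [23], and we include the short proof.

### A.3. Resolvent Potentials

The expression $\tau^2\Psi$ is the standard asymptotic formula for the upper spectral edge of an inverse Wishart matrix, in the form that follows from [24]. This is how we arrived at it, but the proofs do not use that fact. Controlling a matrix process with a resolvent potential goes back to the barrier method [25]. Gaussian interpolation is central to sharp matrix concentration [26], and [27] gives upper comparisons for matrix martingales with a fixed Gaussian reference model. Our problem requires matching upper and lower bounds while the noise covariance degenerates along the trajectory.

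## B. Proofs and Formulations

Let $\mathbb E_j$ denote expectation conditional on $G_1,\dots,G_{j-1}$. Put

$$F_j=(I-\Phi_j)X_j,\qquad \Lambda_j=\Phi_j(I-\Phi_j).$$

The definition of $\Phi_j$ gives

$$X_jF_j^\top=(I-\Phi_j)S_j=\kappa\Phi_j,\qquad F_jF_j^\top=\kappa\Lambda_j.\tag{5}$$

It follows that $\Phi_j^2S_j=S_j-\kappa\Phi_j-\kappa\Phi_j^2$. Since $b/2\le1$,

$$\Phi_j^2\big(S_j+\kappa(\rho+\tfrac b2)I\big)=S_j-\kappa\big(\tfrac b2\Phi_j^2+\Lambda_j\big)\preceq S_j-\tfrac{b\kappa}2\Phi_j.\tag{6}$$

**Conventions for B.1–B.3.** The columns of every $X_j$ lie in the range of $X$, so we may assume $d\le n$. Dividing $X$ and $\tau$ by $\sqrt\kappa$, we may assume $\kappa=1$. Neither reduction changes $\|\Phi_j\|$ or $\Psi$. We take $c\le1/4$ in Theorem 3.3, so $a\ge1$. Constants $C,c$ depend only on $\rho_0$ and may change from line to line. We have

$$\tau^2a=b,\qquad \tau^2n=\rho<2,\qquad n\le Ca.$$

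Finally, set $\omega_j=\tau^2\operatorname{tr}\Lambda_j$, which lies in $[0,1]$.

### B.1. Three Preliminary Estimates

**Lemma B.1.** *With probability at least $1-e^{-a/4}$, for all $j\ge1$,*

$$\|S_j\|\le C\|S_1\|\exp\Big(-\frac b2\sum_{i<j}\frac1{1+\|S_i\|}\Big).$$

*Proof.* Let $p=1+a/4$. For $x\in\mathbb R^n$ and standard Gaussian $g$, put $f(t)=\mathbb E\|x+\sqrt t\,g\|^{2p}$. The heat equation and Hölder's inequality give $f'\le p(n+2p-2)f^{1-1/p}$. Hence

$$f(t)^{1/p}\le\|x\|^2+t(n+a/2).$$

For $v\in\mathbb R^d$, apply this with $x=X_j^\top\Phi_jv$ and $t=\tau^2\|\Phi_jv\|^2$. By (6) and $\Phi_j\succeq S_j/(1+\|S_j\|)$,

$$\big(\mathbb E_j(v^\top S_{j+1}v)^p\big)^{1/p}\le v^\top\big(S_j-\tfrac b2\Phi_j\big)v\le \exp\Big(-\frac{b}{2(1+\|S_j\|)}\Big)\,v^\top S_jv.$$

Let $M_j$ be the average of $(v^\top S_jv)^p$ over a standard Gaussian $v$. Then

$$M_j\exp\Big(\frac{pb}2\sum_{i<j}\frac1{1+\|S_i\|}\Big)$$

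is a nonnegative supermartingale. Gaussian moment bounds give $cp\|S_j\|\le M_j^{1/p}\le(d+2p)\|S_j\|$, and $d\le Cp$. Apply (F3) with $u=p$ and take $p$-th roots. □

**Lemma B.2.** *With probability at least $1-e^{-a}$, we have $\sum_j\omega_j\le C\log(2+\|S_1\|)$.*

*Proof.* Let $\ell_j=\log\det(I+S_j)\ge0$. Work in an eigenbasis of $S_j$. Write $s_i$ and $\phi_i$ for the eigenvalues of $S_j$ and $\Phi_j$, and $x_i$ and $g_i$ for the rows of $X_j$ and $G_j$. Thus $\|x_i\|^2=s_i$. With $\beta_i=(1-\phi_i)\phi_i^2$, concavity of $\log\det$ gives

$$\ell_{j+1}-\ell_j\le\operatorname{tr}[(I-\Phi_j)(S_{j+1}-S_j)]=\sum_i\big(\beta_i\|x_i+\tau g_i\|^2-(1-\phi_i)s_i\big).$$

Take $\theta=a/16$ and $\delta_i=2\theta\beta_i\tau^2=b\beta_i/8\le1/4$. Since $\beta_i(s_i+\rho)\le2$,

$$\begin{aligned}\log\mathbb E_je^{\theta\beta_i\|x_i+\tau g_i\|^2}&=-\frac n2\log(1-\delta_i)+\frac{\theta\beta_is_i}{1-\delta_i}\le\frac{\theta\beta_i(s_i+\rho)}{1-\delta_i}\\&\le\theta\big(\beta_i(s_i+\rho)+4\delta_i\big)=\theta\beta_i\big(s_i+\rho+\tfrac b2\big).\end{aligned}$$

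The rows $g_i$ are conditionally independent, so (6) yields

$$\mathbb E_je^{\theta(\ell_{j+1}-\ell_j)}\le e^{-\theta b\operatorname{tr}\Lambda_j/2}.$$

Apply (F3) to $\exp\big(\theta\ell_j+\frac{\theta b}2\sum_{i<j}\operatorname{tr}\Lambda_i\big)$. With probability at least $1-e^{-a}$, we get $\frac b2\sum_j\operatorname{tr}\Lambda_j\le\ell_1+16$. Multiply by $\tau^2$ and use $\tau^2\ell_1\le2\log(1+\|S_1\|)$. □

**Lemma B.3.** *For every $L$ there is an integer $k=k(L,\rho_0)$ with the following property. If $\|S_1\|\le L$, then with probability at least $1-Ce^{-a/4}$ we have $\|\Phi_{k+i}\|\le2^{-2^i}$ for all $i\ge0$.*

*Proof.* On the event of Lemma B.1, $\|S_j\|\le CL$ for all $j$. Substituting this into the same bound gives $\|X_k\|\le1/20$ for a suitable $k$.

By (F2), $\tau\|G_{k+i}\|\le3+2^i$ for all $i\ge0$, except with probability $\sum_ie^{-4^ia/4}\le Ce^{-a/4}$. Let $x_i=\|X_{k+i}\|$. We have $\|\Phi_{k+i}\|\le x_i^2$, so $x_{i+1}\le5\cdot2^ix_i^2$ whenever $x_i\le1$. By induction, $\chi_i=10\cdot2^ix_i$ satisfies $\chi_{i+1}\le\chi_i^2$ and $\chi_i\le2^{-2^i}$. □

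### B.2. The Potential Decreases by One per Round

Let $S\succeq0$ be nonzero, of size at most $n+1$. For $0<y<1/\|S\|$, put

$$R=(I-yS)^{-1},\qquad B=R-I=ySR,\qquad h(y,S)=y(a-\operatorname{tr}B).$$

The substitution $z=1/y$ in (2) gives $1/(\tau^2\Psi(S))=\max_yh(y,S)$.

**Lemma B.4.** *The maximizer $y$ is unique and depends smoothly on $S$. At this $y$, let $D=\operatorname{tr}(BR)$ and $D_2=\operatorname{tr}(BR^2)$. Then*

$$a=\operatorname{tr}(R^2-I)=D+\operatorname{tr}B,\qquad \tau^2\Psi(S)=\frac1{yD},\tag{7}$$

$$\frac a2\le D\le a,\qquad D\le D_2,\qquad \|R\|^2\le2a,\qquad \operatorname{tr}R^2\le Ca.\tag{8}$$

*Moreover, $c\|S\|\le\Psi(S)\le C\|S\|$. The gradient of $\Psi$ is $Q=R^2/(\tau^2D^2)$, which satisfies $0\preceq Q\preceq CI$. For symmetric $\Delta,\Delta'$,*

$$\tau^2\Psi''[\Delta,\Delta']=\frac{2y}{D^2}\left[\operatorname{tr}(R^2\Delta R\Delta')-\frac{\operatorname{tr}(R^3\Delta)\operatorname{tr}(R^3\Delta')}{D_2}+\frac{\operatorname{tr}(R^2\Delta)\operatorname{tr}(R^2\Delta')}{D}\right].\tag{9}$$

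*Proof.* Direct differentiation gives

$$h_y=a-\operatorname{tr}(R^2-I),\qquad h_{yy}=-\frac{2\operatorname{tr}(BR^2)}y<0,\qquad h_S[\Delta]=-y^2\operatorname{tr}(R^2\Delta),$$

$$h_{yS}[\Delta]=-2y\operatorname{tr}(R^3\Delta),\qquad h_{SS}[\Delta,\Delta']=-2y^3\operatorname{tr}(R^2\Delta R\Delta').$$

The function $h_y$ decreases from $a$ to $-\infty$, so it has a unique zero. This zero is smooth in $S$ by the implicit function theorem. Now (7) and (8) follow from $R^2-I=BR+B$ and $0\preceq B\preceq BR\preceq BR^2$.

By (7) and (8), $1/(by)\le\Psi(S)\le2/(by)$. The inequality $a\le(n+1)\big((1-y\|S\|)^{-2}-1\big)$ gives $c\le y\|S\|<1$. So $\Psi(S)$ is comparable to $\|S\|$.

The function $H(S)=\max_yh=yD$ has $H'=h_S$ and $H''=h_{SS}-h_{yS}\otimes h_{yS}/h_{yy}$. Differentiating $\tau^2\Psi=1/H$ once gives $Q$, and differentiating twice gives (9). By (8), $\|Q\|\le8/b$. □

To stay away from the singularity at $S=0$, we append a fixed eigenvalue equal to one. Define

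$$\psi(Y)=\Psi(YY^\top\oplus1),\qquad P_j=\psi(X_j).$$

Since $\Psi(S\oplus0)=\Psi(S)$, Lemma B.4 gives

$$\Psi(S_1)\le P_1\le\Psi(S_1)+C,\qquad c(1+\|S_j\|)\le P_j\le C(1+\|S_j\|).\tag{10}$$

The next lemma is the core of the proof.

**Lemma B.5.** *For every $j$,*

$$\big|\mathbb E_jP_{j+1}-P_j+1\big|\le C\Big(\frac1{\sqrt a}+\frac1{1+\|S_j\|}+\omega_j\Big).$$

*Given $X_j$, the variable $\sqrt{P_{j+1}}$ is a $(3/\sqrt a)$-Lipschitz function of $G_j$ in the Frobenius norm.*

*Proof.* Condition on $X_j$ and drop the index $j$. Put $\Sigma=\Phi^2$ and $\xi=1+\tau\|G\|$. By (F2), $\mathbb E\xi^4\le C$.

Embed $\mathbb R^d$ in $\mathbb R^{d+1}$, pad all matrices with zeros, and let $e$ be the last basis vector. For $0\le t\le1$, define

$$Y=X-tF+\sqrt t\,\tau\Phi G,\qquad \hat S=YY^\top+ee^\top,\qquad f(t)=\mathbb E\,\Psi(\hat S).$$

Then $f(0)=P_j$ and $f(1)=\mathbb E_jP_{j+1}$. Below, $y,R,B,D,D_2,Q$ are evaluated at $\hat S$. Since $y<1$, Lemma B.4 shows that the first two derivatives of $\psi$ grow at most polynomially. This justifies differentiating under the expectation and integrating by parts.

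**Step 1: the derivative of $f$.** Let $\Gamma$ be an independent standard Gaussian matrix, and write $\Delta_Z=\Phi\Gamma Z^\top+Z\Gamma^\top\Phi$. For symmetric $M,N$ and $K=YZ^\top$, expanding the products gives

$$\mathbb E_\Gamma\operatorname{tr}(M\Delta_YN\Delta_Z)=\operatorname{tr}(M\Sigma)\operatorname{tr}(NK)+\operatorname{tr}(N\Sigma)\operatorname{tr}(MK)+\operatorname{tr}[(M\Sigma N+N\Sigma M)K],$$

$$\mathbb E_\Gamma\big[\operatorname{tr}(M\Delta_Y)\operatorname{tr}(M\Delta_Z)\big]=4\operatorname{tr}(M\Sigma MK).$$

By (9), $\frac{\tau^2}2\mathbb E_\Gamma\Psi''[\Delta_Y,\Delta_Z]=\mathcal L(YZ^\top)$, where $\mathcal L$ is the linear functional

$$\begin{aligned}\mathcal L(K)=\frac y{D^2}\Big[&\operatorname{tr}(R^2\Sigma)\operatorname{tr}(RK)+\operatorname{tr}(R\Sigma)\operatorname{tr}(R^2K)+\operatorname{tr}[(R^2\Sigma R+R\Sigma R^2)K]\\&-\frac{4\operatorname{tr}(R^3\Sigma R^3K)}{D_2}+\frac{4\operatorname{tr}(R^2\Sigma R^2K)}{D}\Big].\end{aligned}\tag{11}$$

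The heat equation now gives

$$f'(t)=\mathbb E\big[-2\operatorname{tr}(QYF^\top)+\rho\operatorname{tr}(Q\Sigma)+\mathcal L(YY^\top)\big].$$

By (5), $YF^\top=\Sigma+(1-t)\Lambda+\sqrt t\,\tau\Phi GF^\top$. For the last term, Gaussian integration by parts gives

$$2\sqrt t\,\tau\,\mathbb E\operatorname{tr}(Q\Phi GF^\top)=t\tau^2\,\mathbb E\,\Psi''[\Delta_Y,\Delta_F]=2t\,\mathbb E\,\mathcal L(YF^\top).$$

Therefore, with $K_0=ee^\top+2tYF^\top$,

$$f'(t)=\mathbb E\big[-b\operatorname{tr}(Q\Sigma)+\mathcal L(\hat S)-2(1-t)\operatorname{tr}(Q\Lambda)-\mathcal L(K_0)\big].\tag{12}$$

**Step 2: the cancellation.** Substitute $y\hat SR=B$ in (11) and use $b=\tau^2a$. The first two terms of (12) equal

$$\frac{(\operatorname{tr}B-a)\operatorname{tr}(R^2\Sigma)+D\operatorname{tr}(R\Sigma)}{D^2}+\mathcal E,$$

where

$$\mathcal E=\frac1{D^2}\Big[2\operatorname{tr}(\Sigma BR^2)-\frac{4\operatorname{tr}(\Sigma BR^5)}{D_2}+\frac{4\operatorname{tr}(\Sigma BR^3)}D\Big].$$

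By (8) and $0\preceq\Sigma\preceq I$,

$$|\mathcal E|\le\frac{2\|R\|D+4\|R\|^3+4\|R\|^2}{D^2}\le\frac C{\sqrt a}.$$

By (7), $\operatorname{tr}B-a=-D$. Also $R^2-R=BR$, whose trace is $D$. Hence

$$-b\operatorname{tr}(Q\Sigma)+\mathcal L(\hat S)=-1+\frac{\operatorname{tr}[BR(I-\Sigma)]}D+\mathcal E.\tag{13}$$

**Step 3: the remaining terms.** We have $(I-\Sigma)S=(I+\Phi)\Phi\preceq2I$. Also $X-tF=(I-t(I-\Phi))X$, where the first factor is a contraction commuting with $\Sigma$. Thus $\|(I-\Sigma)^{1/2}Y\|\le\sqrt2\,\xi$. Since $BR=y\hat S^{1/2}R^2\hat S^{1/2}$,

$$0\le\operatorname{tr}[BR(I-\Sigma)]\le y\operatorname{tr}(R^2)\,\big\|(I-\Sigma)^{1/2}\hat S(I-\Sigma)^{1/2}\big\|\le Cay\xi^2.$$

Next, $R^2\preceq I+2BR$ and $0\preceq\Lambda\preceq I-\Sigma$. So

$$0\le\operatorname{tr}(Q\Lambda)\le\frac{\operatorname{tr}\Lambda+2\operatorname{tr}[BR(I-\Sigma)]}{\tau^2D^2}\le C\omega+Cy\xi^2.$$

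We have $\|F\|\le1/2$ and $\|K_0\|\le3\xi$. Hölder's inequality for Schatten norms gives $|\operatorname{tr}(R^k\Sigma R^lK_0)|\le\|K_0\|\operatorname{tr}R^{k+l}$. Using (8), $R\succeq I$ and $\operatorname{tr}R^{2k}\le(\operatorname{tr}R^2)^k$, we get

$$|\mathcal L(K_0)|\le\frac{3\xi y}{D^2}\Big[2\operatorname{tr}R\,\operatorname{tr}R^2+2\operatorname{tr}R^3+\frac{4\operatorname{tr}R^6+4\operatorname{tr}R^4}D\Big]\le Cy\xi.$$

Finally, $y<1/\max(1,\|Y\|^2)$ and $1+\|X\|\le3\xi\max(1,\|Y\|)$, so $y\le9\xi^2/(1+\|S\|)$. Inserting these bounds and (13) into (12) gives

$$|f'(t)+1|\le C\Big(\frac1{\sqrt a}+\frac1{1+\|S\|}+\omega\Big).$$

Integrating over $[0,1]$ proves the first claim.

**Step 4: the Lipschitz bound.** For any $Y$, the gradient of $\psi$ is $2QY$. By (7),

$$\|2QY\|_F^2\le4\operatorname{tr}(Q^2\hat S)=\frac{4\operatorname{tr}(BR^3)}{y\tau^4D^4}\le\frac{4\|R\|^2}{\tau^2D^2}\,\psi(Y).$$

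So the gradient of $\sqrt\psi$ has norm at most $\|R\|/(\tau D)\le3/(\tau\sqrt a)$. The map $G_j\mapsto X_{j+1}$ is $\tau$-Lipschitz, which proves the second claim. □

### B.3. Proof of Theorem 3.3

Let $P_*\ge1$ be a constant, to be fixed below. If $P_1\le P_*$, then $\|S_1\|\le CP_*$ by (10). For a large enough constant in $w$, (3) is then vacuous and (4) follows from Lemma B.3. So assume $P_1>P_*$, and put $J=\lceil2P_1\rceil+1$.

**Fluctuations.** By (10), there is a constant $C_0$ such that $P_j\le C_0P_1$ for all $j$ on the event of Lemma B.1. Define the martingale differences

$$\eta_j=(P_{j+1}-\mathbb E_jP_{j+1})\,\mathbf 1_{\{P_j\le C_0P_1\}}.$$

With $\mu_j=\mathbb E_j\sqrt{P_{j+1}}$ and $\zeta_j=\sqrt{P_{j+1}}-\mu_j$,

$$P_{j+1}-\mathbb E_jP_{j+1}=2\mu_j\zeta_j+(\zeta_j^2-\mathbb E_j\zeta_j^2).$$

Suppose $P_j\le C_0P_1$. Lemma B.5 gives $\mu_j^2\le P_j+C\le CP_1$. By the Lipschitz bound and (F1), the first summand has conditional log-moment generating function at most $C\theta^2P_1/a$ for all $\theta$. For the second summand the bound is $C\theta^2/a^2$, valid for $|\theta|\le c'a$ with a universal $c'$.

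Apply (F3) to the corresponding exponential supermartingales. Take $\theta=\pm\sqrt{ua/(JP_1)}$ for the first sum and $\theta=\pm c'a$ for the second. With probability at least $1-4e^{-u}$,

$$\max_{j\le J}\Big|\sum_{i<j}\eta_i\Big|\le C\Big(\sqrt{\frac{JP_1u}a}+\frac{J+u}a\Big)\le CP_1\sqrt{\frac ua}.\tag{14}$$

**Accumulated drift.** Work on the intersection of (14) with the events of Lemmas B.1 and B.2. It has probability at least $1-6e^{-u}$.

For $j<T$ we have $\|S_j\|>1$, so Lemma B.1 gives

$$\sum_{i<j}\frac1{1+\|S_i\|}\le\frac2b\log(C\|S_1\|).$$

Each term is at most one, so the sum over all $i<T$ is at most $C\log(2+P_1)$. Lemma B.2 gives the same bound for $\sum_i\omega_i$. Summing Lemma B.5 and using (14), we obtain, for all $j\le\min(J,T)$,

$$|P_j-P_1+j-1|\le w_0:=C\Big(\log(2+P_1)+P_1\sqrt{u/a}\Big).\tag{15}$$

The constant here depends neither on $P_*$ nor on the constant $c\le1/4$ in the hypothesis $u\le ca$. Choose $P_*$ large and $c$ small so that $w_0<P_1$.

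**Location of the collapse.** If $T\ge J$, then (15) gives $P_J<0$, which is impossible. So $T<J$. By (10), $0<P_T\le C$, and (15) at $j=T$ gives

$$|T-\Psi|\le w_0+C.$$

By (10), enlarging the constant in $w$ lets us assume $w\ge2w_0+C'$ for any prescribed constant $C'$.

If $j\le\Psi-w$, then $j<T$. By (10) and (15),

$$C(1+\|S_j\|)\ge P_j\ge\Psi-j-w_0\ge\frac{\Psi-j}2+\frac{C'}2.$$

Since $\|\Phi_j\|=1-1/(1+\|S_j\|)$, this proves (3) for $C'$ large.

Finally, apply the strong Markov property at $T$ and Lemma B.3 with $L=1$. Outside a further event of probability $Ce^{-a/4}\le Ce^{-u}$, we have $\|\Phi_{T-1+k+i}\|\le2^{-2^i}$ for all $i\ge0$. For $C'$ large, $T-1+k\le\Psi+w$, and (4) follows. □

### B.4. Proof of Theorem 3.6

We restore $\kappa$. In this section constants may depend on $X,d,n,\rho$, the noise law and the matrix $\Theta$ below. They do not depend on $\kappa$, $j$ or $X_j$.

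**Step 1: occupation bounds.** Using only the first two moments of the noise,

$$\mathbb E_jS_{j+1}=\Phi_j^2(S_j+\rho\kappa I)\preceq S_j-\tfrac{b\kappa}2\Phi_j,$$

where the inequality follows from (6). By concavity, the nonnegative quantity $\log\det(I+S_j/\kappa)$ therefore has conditional drift at most $-\frac b2\operatorname{tr}\Lambda_j$. Telescoping both inequalities gives

$$\mathbb E_j\sum_{i\ge j}\Phi_i\preceq\frac{2S_j}{b\kappa},\qquad \mathbb E\sum_{j\ge1}\operatorname{tr}\Lambda_j\le\frac2b\log\det\Big(I+\frac S\kappa\Big).\tag{16}$$

In particular $\mathbb E\operatorname{tr}A\le C$, and $X_j\to0$ almost surely.

**Step 2: a matrix Bessel equation.** Fix $\Theta\succ0$. Let $V=\Theta^{1/2}\mathsf W^{-1}\Theta^{1/2}$, and define

$$\mathcal K(Y)=\mathbb E_V\,e^{-\operatorname{tr}(Y^\top VY)}.$$

By (F4), $\mathbb E\|V\|<\infty$. We claim that, with $M=YY^\top$,

$$\mathbb E_V\big[(aV+2VMV)e^{-\operatorname{tr}(MV)}\big]=\mathcal K(Y)\,\Theta.\tag{17}$$

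The matrix $U=V^{-1}$ has density proportional to $(\det U)^{a/2}e^{-\operatorname{tr}(\Theta U)/2}$. On the positive definite cone, consider

$$g(U)=(\det U)^{a/2}\exp\big(-\tfrac12\operatorname{tr}(\Theta U)-\operatorname{tr}(MU^{-1})\big).$$

Its gradient is $\frac12(aV+2VMV-\Theta)\,g(U)$. This is integrable, because $\|VMV\|\le\|V\|\operatorname{tr}(MV)$.

Every line with a positive definite direction meets the cone in a half-line. Since $a>0$, $g$ vanishes at both ends of that half-line. By Fubini's theorem, the derivative of $g$ in any such direction integrates to zero. These directions span the symmetric matrices, which proves (17).

**Step 3: one round.** The function $\exp(-\|\cdot\|_F^2)$ has bounded second and third derivatives. Hence $\mathcal K$ has a bounded Hessian. Its second-order Taylor remainder for an increment $Z$, at any base point, is at most $\|Z\|_F^2\,\varepsilon(\|Z\|_F)$, where

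$$\varepsilon(x)=C\,\mathbb E\big[\|V\|\min(1,x\|V\|^{1/2})\big].$$

This function is bounded and nondecreasing, and it tends to zero as $x\to0$.

Take $Z=X_{j+1}-X_j=-F_j+\tau\Phi_jG_j$. By (5),

$$\|Z\|_F^2\le C\kappa(1+\|G_j\|^2)\operatorname{tr}\Phi_j.$$

Since $\operatorname{tr}\Phi_j\le d$, dominated convergence shows that the expected remainder is $o(\kappa)\operatorname{tr}\Phi_j$, uniformly in $X_j$.

By (5), the expected first-order term is

$$2\kappa\,\mathbb E_V\big[\operatorname{tr}(\Phi_jV)e^{-\operatorname{tr}(S_jV)}\big].$$

The expected second-order term is

$$\tau^2\,\mathbb E_V\Big[\operatorname{tr}\big(\Phi_j^2(2VS_jV-nV)\big)e^{-\operatorname{tr}(S_jV)}\Big]+O(\kappa\operatorname{tr}\Lambda_j).$$

Now use $\Phi_j=\Phi_j^2+\Lambda_j$, the relation $2\kappa-n\tau^2=a\tau^2$, and (17). The two terms add up to

$$\tau^2\operatorname{tr}(\Theta\Phi_j)\mathcal K(X_j)+O(\kappa\operatorname{tr}\Lambda_j).$$

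Since $(\tau^2\operatorname{tr}(\Theta\Phi_j))^2=O(\kappa^2\operatorname{tr}\Phi_j)$, we conclude that

$$\mathbb E_j\mathcal K(X_{j+1})=e^{\tau^2\operatorname{tr}(\Theta\Phi_j)}\mathcal K(X_j)+O(\kappa\operatorname{tr}\Lambda_j)+o(\kappa)\operatorname{tr}\Phi_j.\tag{18}$$

**Step 4: proof of part 1.** Let

$$N_j=\exp\Big(-\tau^2\sum_{i<j}\operatorname{tr}(\Theta\Phi_i)\Big)\mathcal K(X_j).$$

These variables lie in $[0,1]$ and converge almost surely to $e^{-\operatorname{tr}(\Theta A)}$. By (16) and (18),

$$\big|\mathbb Ee^{-\operatorname{tr}(\Theta A)}-\mathcal K(X)\big|\le\sum_j|\mathbb EN_{j+1}-\mathbb EN_j|\le O\big(\kappa\log(1/\kappa)\big)+o(1).$$

The symmetric matrices $\Theta^{1/2}S\Theta^{1/2}$ and $S^{1/2}\Theta S^{1/2}$ have the same eigenvalues. Orthogonal invariance of $\mathsf W$ therefore gives

$$\mathcal K(X)=\mathbb E\exp\big(-\operatorname{tr}(\Theta\,S^{1/2}\mathsf W^{-1}S^{1/2})\big).$$

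The laws of $A$ are tight by Step 1. A law on the semidefinite cone is determined by its Laplace transform on $\Theta\succ0$, so part 1 follows.

**Step 5: proof of part 2.** Write $\Phi(t)=\Phi_{\lceil t/\tau^2\rceil}$ and $\Pi(t)=\mathbf 1\{A>t\}$, so that $A=\int_0^\infty\Phi(t)\,dt$. Define

$$\mathcal D=\iint_{0<t'<t}\operatorname{tr}\big[(I-\Phi(t'))\Phi(t)\big]\,dt'\,dt.$$

By (16) and (5),

$$\mathbb E\mathcal D\le\tau^4\sum_j\mathbb E\operatorname{tr}\Big[(I-\Phi_j)\frac{2S_j}{b\kappa}\Big]=\frac{2\tau^2}b\,\mathbb E\operatorname{tr}A=O(\kappa).$$

Expanding the definition gives $\mathcal D=\int_0^\infty t\operatorname{tr}\Phi(t)\,dt-\frac12\operatorname{tr}A^2$. We also have $\int_0^\infty\operatorname{tr}[(A-tI)\Pi(t)]\,dt=\frac12\operatorname{tr}A^2$. Together these give

$$\mathcal D=\int_0^\infty\operatorname{tr}\big[(A-tI)(\Pi(t)-\Phi(t))\big]\,dt.$$

In an eigenbasis of $A$, let $\delta_k(t)=|(\Pi(t)-\Phi(t))_{kk}|\le1$. Because $0\preceq\Phi(t)\preceq I$, the last integrand equals $\sum_k|\lambda_k(A)-t|\,\delta_k(t)$. Because $\Phi(t)^2\preceq\Phi(t)$, we have $\|\Pi(t)-\Phi(t)\|_F^2\le\sum_k\delta_k(t)$. Splitting according to whether $|\lambda_k(A)-t|\le\sqrt\kappa$ gives

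$$\mathcal I:=\int_0^\infty\|\Pi(t)-\Phi(t)\|_F^2\,dt\le2d\sqrt\kappa+\frac{\mathcal D}{\sqrt\kappa}.$$

Taking expectations proves part 2.

**Step 6: proof of part 3.** The stopping time $T_k$ is almost surely finite. Let $\Pi_0$ project onto eigenvectors for the $d-k+1$ smallest eigenvalues of $S_{T_k}$, each of which is at most $\kappa$. The min–max principle gives $\lambda_k(\Phi_i)\le\operatorname{tr}(\Pi_0\Phi_i)$. By (16) and the strong Markov property,

$$\mathbb E\sum_{i\ge T_k}\lambda_k(\Phi_i)\le\frac{2d}b.$$

Let $t_k=\tau^2(T_k-1)$. Weyl's inequality gives

$$\big|\lambda_k(\Phi(t))-\mathbf 1_{\{t<\lambda_k(A)\}}\big|\le\|\Phi(t)-\Pi(t)\|_F.$$

If $\lambda_k(A)<t\le t_k$, the left side exceeds $1/2$. If $t_k<t<\lambda_k(A)$, then either the left side is at least $1/2$ or $\lambda_k(\Phi(t))>1/2$. Therefore

$$|t_k-\lambda_k(A)|\le4\mathcal I+2\tau^2\sum_{i\ge T_k}\lambda_k(\Phi_i).$$

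Taking expectations proves part 3. □

### B.5. Proofs of Corollaries 4.1 and 4.2

In both corollaries $a\to\infty$ and $\Psi\to\infty$, the latter in probability when $X$ is random. Theorem 3.3 with $u=\sqrt a$ gives $T/\Psi\to1$ in probability. It remains to evaluate $\Psi$.

*Proof of Corollary 4.1.* Suppose $S$ has $r$ nonzero eigenvalues, all equal to $s\kappa$. By (7), $R$ acts on the range of $S$ as the scalar $q=\sqrt{1+a/r}$. Then $ys\kappa=1-1/q$ and $D=rq(q-1)$, so

$$\Psi=\frac{s\kappa}{\tau^2(\sqrt{a+r}-\sqrt r)^2}=\frac s{\big(\sqrt{b+\rho r/n}-\sqrt{\rho r/n}\big)^2}.$$

This proves the second claim.

For general $X$, (2) gives $\Psi\ge s/b$. It also shows that $\Psi$ is nondecreasing in each eigenvalue of $S$. At most $n$ eigenvalues are nonzero, so the case $r=n$ above gives $\Psi\le s/(\sqrt2-\sqrt\rho)^2$. □

*Proof of Corollary 4.2.* Let $\mu_n(z)=n^{-1}\operatorname{tr}[S(nzI-S)^{-1}]$. By (2),

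$$\frac n{\kappa\Psi}=\max_{z>\|S\|/n}\frac{b-\rho\mu_n(z)}z.$$

The objective is concave in $1/z$, by the proof of Lemma B.4. By (F5), for $z>(1+\sqrt\gamma)^2$ it converges in probability to

$$g(\mu)=\frac{\mu(b-\rho\mu)}{(1+\mu)(\gamma+\mu)},\qquad 0<\mu<\sqrt\gamma,$$

where $\mu$ is an increasing function of $1/z$. Since $g'(0)>0>g'(\sqrt\gamma)$, the maximum of $g$ is interior and exceeds both endpoint values. Concavity then implies that the maxima converge.

Write the limiting maximum as $1/t$. The quadratic equation $(1+\mu)(\gamma+\mu)=t\mu(b-\rho\mu)$ has a positive double root at the maximizer, so

$$bt-1-\gamma=2\sqrt{\gamma(1+\rho t)}.$$

The unique positive solution is $t=\big(\sqrt{b+\rho\gamma}+\sqrt{2\gamma}\big)^2/b^2$. □
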